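# The Randomness Cost of Parallel Successive Convex Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider minimizing a smooth convex function plus a separable convex term by updating $q$ of the $n$ variable blocks in parallel. The parallel successive convex approximation (PSCA) method selects these blocks either cyclically or at random. We ask how many random bits per iteration it needs in order to keep a long step, and hence a parallel speed-up. For Lasso, $2\log_2 n$ bits suffice, and a well-chosen cyclic partition needs none. We show that general convex problems are different: up to a logarithmic factor, the number of bits needed equals the speed-up. Every randomized rule with too few bits diverges exponentially in expectation on a strongly convex problem with scalar blocks. We also construct one function on which no cyclic partition permits a long step. Finally, we give an example with 16,384 variables in which the selection matches uniform sampling on all triples of blocks, yet every run fails to converge.

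## 1 Introduction

We study the composite problem

$$\min_x\ h(x)\triangleq f(x_1,\dots,x_n)+\sum_{i=1}^n g_i(x_i)\qquad\text{s.t. } x_i\in\mathcal X_i,\ i=1,\dots,n, \tag{1}$$

where $f$ is smooth and convex, each $g_i$ is convex, and each $\mathcal X_i$ is closed and convex. We scale $f$ so that its block Lipschitz constants are at most $1$, and let $L\ge1$ bound the Lipschitz constant of $\nabla f$.

Razaviyayn, Hong, Luo and Pang [1] introduced PSCA for problems of this form. It minimizes convex surrogates on a subset of the blocks and takes a damped step toward the minimizers. Their analysis covers a cyclic rule with any partition and a randomized rule with any correlation between blocks. In exchange, it requires a step of order $1/L$, even though a single block tolerates a step of order $1$.

Longer steps are known under additional structure. For Lasso, about $n/L$ randomly chosen coordinates can be updated together at a step of order $1$ [2]. The theory of expected separable overapproximation extends this to partially separable functions [3, 4] and to functions whose curvature is bounded by one fixed matrix [5]. In the latter case, only the selection probabilities of single blocks and pairs matter.

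The choice of a fixed partition has been studied through feature clustering [6] and, for linear systems, through matrix paving [7, 8]. Random repartitioning can improve on a fixed partition [9], and serial cyclic updates can be much slower than random ones [10].

This leaves a question about the space between the two rules of [1]: **how random must the selection be for a long parallel step to be safe?** Such questions are familiar in hashing [11], but we know of no earlier lower bound of this kind for block coordinate methods.

Write $s$ for the effective step and $n=mq$. The speed-up over a serial method with unit step is of order $sq$. Our results are the following.

- **Necessity.** If $m$ and $sL$ exceed an absolute constant, every randomized rule needs $\Omega(sq)$ bits per iteration. With fewer, the expected objective tends to infinity on some strongly convex problem (Theorem 2). This is the main result.
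- **Sufficiency.** For steps up to order $1/(1+L/m)$, a simple rule with $\log_2m+O(sq\log(2+sL))$ bits is safe for all convex problems (Theorem 1 and Corollary 1).
- **The cyclic rule.** On one fixed strongly convex function, every partition into $m$ groups is limited to steps of order $1/\min\{L,q\}$ (Theorem 3). For $q\ge L$, the order $1/L$ in [1] therefore cannot be improved by choosing the partition.
- **An explicit failure.** Section 5 gives a moderate-size example that no analysis based on pair probabilities can distinguish from uniform sampling.

## 2 Parallel Successive Convex Approximation and Its Selection Rules

We say that a differentiable convex function has *curvature at most $a$* along $v$ if

$$f(x+tv)\le f(x)+t\langle\nabla f(x),v\rangle+\tfrac a2t^2\|v\|^2\qquad\text{for all }x,t.$$

Let $\mathcal F(L)$ be the class of such functions, defined on the whole space, with curvature at most $L$ along every vector and at most $1$ along vectors supported on one block. We write $v_S$ for $v$ with the blocks outside $S$ set to zero, $\mathbf 1_S$ for the indicator vector of $S$, and $g=\sum_i g_i$.

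As in [1], each surrogate $\tilde f_i(\cdot,y)$ is $\tau$-strongly convex and satisfies $\nabla\tilde f_i(y_i,y)=\nabla_if(y)$. We assume that $\tau\ge1$ and that its gradient is $2\tau$-Lipschitz. This includes both standard examples:

$$\langle\nabla_if(y),x_i-y_i\rangle+\tfrac\tau2\|x_i-y_i\|^2
\qquad\text{and}\qquad
f(x_i,y_{-i})+\tfrac\tau2\|x_i-y_i\|^2.$$

We call the first one the *quadratic surrogate*.

**Algorithm 1 (PSCA [1], constant step $\gamma\in(0,1]$).** Start from a feasible $x^0$. For $r=0,1,\dots$:

1. Select $S^r\subseteq\{1,\dots,n\}$.
2. Let $\hat x_i^r$ minimize $\tilde f_i(\cdot,x^r)+g_i$ over $\mathcal X_i$. Only the blocks in $S^r$ need to be computed.
3. Set $x^{r+1}=x^r+\gamma(\hat x^r-x^r)_{S^r}$.

The *effective step* is $s\triangleq\gamma/\tau\le1$. We consider two kinds of selection.

- **Cyclic:** $S^r$ runs repeatedly through the groups of a fixed partition.
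- **Randomized:** $|S^r|=q$ and $\Pr(i\in S^r\mid\text{past})=1/m$ for all $i$ and $r$.

A randomized rule *uses at most $H$ bits* if, for some probability distribution $\nu$ on the $q$-subsets,

$$\mathbb E\Big[\log_2\frac1{\nu(S^r)}\ \Big|\ \text{past}\Big]\le H\qquad\text{for all }r. \tag{2}$$

For independent, identically distributed (i.i.d.) selections, the least such $H$ is the Shannon entropy of $S^r$. Condition (2) also holds for any history-dependent rule whose sets come from a fixed list of size $2^H$. No set has conditional probability above $1/m$, so always $H\ge\log_2m$.

## 3 Convergence Analysis: How Many Bits Suffice

Following [3], we look for a constant $\beta$ such that the random set $S$ satisfies

$$\mathbb E f(x+v_S)\le f(x)+\frac1m\Big(\langle\nabla f(x),v\rangle+\frac\beta2\|v\|^2\Big)\qquad\text{for all }x,v. \tag{3}$$

The next lemma combines (3) with the descent argument of [1].

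**Lemma 1 (Sufficient Descent).** *Suppose the selections are i.i.d., (3) holds, and $s\beta<2$. Then*

$$\mathbb E[h(x^{r+1})\mid x^r]\le h(x^r)-\frac{\gamma\tau(2-s\beta)}{2m}\|\hat x^r-x^r\|^2.$$

*If $f\in\mathcal F(L)$ is $\mu$-strongly convex and $h^*$ is the optimal value, then*

$$\mathbb E h(x^r)-h^*\le\Big(1-\frac{sq\,\mu(2-s\beta)}{16n}\Big)^r\big(h(x^0)-h^*\big).$$

**Proof.** Drop the index $r$ and put $D=\langle\nabla f(x),x-\hat x\rangle+g(x)-g(\hat x)$. Optimality of $\hat x$ and strong convexity of the surrogates give $D\ge\tau\|\hat x-x\|^2$. By (3) and convexity of the $g_i$,

$$\mathbb E h(x^+)\le h(x)-\frac\gamma mD+\frac{\gamma^2\beta}{2m}\|\hat x-x\|^2\le h(x)-\frac{\gamma(2-s\beta)}{2m}D.$$

This proves the first claim.

Each surrogate lies above its linearization at $x_i$ and has curvature at most $2\tau$. Comparing $\hat x$ with any feasible $y$ therefore gives

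$$D\ge h(x)-h(y)-\tau\|y-x\|^2.$$

Take $y=x+\frac{\mu}{4\tau}(x^*-x)$, which is feasible because $\mu\le1\le\tau$. Since $\|x-x^*\|^2\le2(h(x)-h^*)/\mu$, we get $D\ge\frac\mu{8\tau}(h(x)-h^*)$. The second claim follows. ∎

For $s\beta\le1$, the iteration count is thus proportional to $n/(sq\mu)$. This order is attained on $\frac\mu2\|x\|^2$, which is why we call $sq$ the speed-up.

### 3.1 Quadratic Case

We first record what known results give. Suppose the blocks are scalar and

$$f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\tfrac12v^TQv,\qquad Q\succeq0,\quad Q_{ii}\le1,\quad\|Q\|\le L.$$

Lasso and logistic regression have this form.

*Randomized rule.* Give each of $q$ processors its own $m$ blocks, and let each choose one uniformly. If the choices are pairwise independent, expanding $\mathbb E\,v_S^TQv_S$ gives (3) with $\beta=1+L/m$; compare [5]. When $n$ is a power of two, evaluating a random polynomial of degree less than $t$ over $\mathbb F_n$ produces $t$-wise independent choices from $t\log_2n$ bits. Hence $2\log_2n$ bits suffice.

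*Cyclic rule.* Marcus, Spielman and Srivastava [12, Corollary 1.5] proved the following. If $\sum_i u_iu_i^*=I$ and $\|u_i\|^2\le\delta$, the vectors can be split into $m$ groups, each with $\|\sum u_iu_i^*\|\le(m^{-1/2}+\delta^{1/2})^2$.

Apply this to the columns of $(Q/L)^{1/2}$, adding short vectors to complete the identity. Each group $T$ then satisfies $\|Q_{TT}\|\le(1+\sqrt{L/m})^2$. Splitting oversized groups leaves at most $2m$ groups of size at most $q$. A step of order $1/(1+L/m)$ is therefore safe with no randomness at all.

### 3.2 General Convex Case

Let $k$ divide $q$ and $d$ divide $m$. Split the blocks into $m/d$ *windows*. Arrange each window in $k$ rows, each consisting of $d$ *bundles* of $q/k$ blocks.

The i.i.d. rule $\mathcal R(k,d)$ picks a window uniformly, then picks one bundle uniformly and independently from each of its rows. It uses $\log_2m+(k-1)\log_2d$ bits.

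**Theorem 1.** *For every $f\in\mathcal F(L)$, the rule $\mathcal R(k,d)$ satisfies (3) with $\beta=q/k+L/d$.*

**Proof.** Put $b=q/k$. If $z$ is supported on a bundle $B$, convexity gives

$$f(y+z)\le\frac1b\sum_{i\in B}f(y+bz_{\{i\}})\le f(y)+\langle\nabla f(y),z\rangle+\frac b2\|z\|^2. \tag{4}$$

Condition on the window $V$, and write $v_S=Z_1+\dots+Z_k$ with one independent term for each row. By (4) and convexity, every fixed $y$ satisfies

$$\mathbb Ef(y+Z_j)\le f(y+\mathbb EZ_j)+\tfrac b2\mathbb E\|Z_j\|^2.$$

Replacing the $Z_j$ by their means one at a time yields

$$\mathbb E[f(x+v_S)\mid V]\le f\Big(x+\frac{v_V}d\Big)+\frac b{2d}\|v_V\|^2
\le f(x)+\frac1d\Big(\langle\nabla f(x),v_V\rangle+\frac{b+L/d}2\|v_V\|^2\Big).$$

Each window has probability $d/m$. Averaging over windows gives (3). ∎

## 4 Divergence Analysis: How Many Bits Are Necessary

From now on the blocks are scalar, $g=0$, and there are no constraints.

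Our examples are smoothed maxima, a standard device in lower bounds [13]. We use the Moreau envelope of a differentiable convex function $\varphi$,

$$\varphi_\Lambda(x)=\min_y\Big\{\varphi(y)+\frac\Lambda2\|x-y\|^2\Big\}.$$

It is convex with curvature at most $\Lambda$, and

$$\nabla\varphi_\Lambda(x)=\nabla\varphi(y),\quad\text{where $y$ is the unique solution of } x=y+\nabla\varphi(y)/\Lambda. \tag{5}$$

It also inherits any coordinate curvature bound of $\varphi$. To see this, use $y+te_i$ as a competitor at $x+te_i$.

### 4.1 Randomized Rule

The following lemma says that a function can respond to $M$ different directions while paying only $\log M$ in coordinate curvature.

**Lemma 2.** *Let $u_1,\dots,u_M\in\{\pm1\}^n$ with $M\ge2$, let $c>0$, and put*

$$\sigma(x)=\max\{0,\langle u_1,x\rangle,\dots,\langle u_M,x\rangle\}.$$

*There is a convex $\psi\ge0$ with $\psi(0)=0$, curvature at most $4cn$, and coordinate curvature at most $4c\log_2M$, such that at every $x$*

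$$\nabla\psi(x)=A\bar u,\qquad\bar u\in\operatorname{conv}\{u_a\},\qquad\tfrac c2\sigma(x)\le A\le4c\,\sigma(x). \tag{6}$$

**Proof.** Let $\kappa=2\log_2M$, so that $\kappa\ge2$ and $M^{1/\kappa}=\sqrt2$. Define

$$z_a=\langle u_a,y\rangle_+,\qquad N=\|z\|_\kappa,\qquad\varphi(y)=\tfrac c2N^2.$$

The function $\varphi$ is convex. The standard smoothness inequality for $\ell_\kappa$ [14] says that $\frac12\|z+v\|_\kappa^2$ exceeds its linearization at $z$ by at most $\frac{\kappa-1}2\|v\|_\kappa^2$. Since $(t+v)_+\le|t_++v|$ for scalars, the same bound holds with positive parts. Hence $\varphi$ is differentiable, with coordinate curvature at most $c(\kappa-1)M^{2/\kappa}\le4c\log_2M$.

Differentiating gives $\nabla\varphi(y)=A\bar u$, where $\bar u\in\operatorname{conv}\{u_a\}$ and

$$A=cN^{2-\kappa}\sum_az_a^{\kappa-1},$$

with $A=0$ if $N=0$. Norm comparison gives $cN\le A\le\sqrt2cN$ and $\sigma(y)\le N\le\sqrt2\sigma(y)$. Thus $c\sigma(y)\le A\le2c\sigma(y)$.

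Take $\psi=\varphi_{4cn}$. For $x$ and $y$ related by (5),

$$|\sigma(x)-\sigma(y)|\le\|x-y\|_1\le A/(4c).$$

Therefore $c\sigma(x)-A/4\le A\le2c\sigma(x)+A/2$, which implies (6). ∎

**Theorem 2.** *There are absolute constants $C,c_0>0$ with the following property. Fix a distribution $\nu$ and $H\ge1$, and suppose*

$$m\ge C,\qquad sL\ge C,\qquad sq\ge CH.$$

*Then there is a strongly convex $f\in\mathcal F(L)$ on $\mathbb R^n$, minimized at $0$, such that the following holds. For every randomized rule satisfying (2), all surrogates as in Section 2, every nonzero $x^0$ with nonpositive entries, and every $r$,*

$$\Pr\Big(\|x^t\|_1\ge2^{t/m-3}\|x^0\|_1\ \text{ for all }t\le r\Big)\ge\big(1-e^{-c_0m}\big)^{r+1}. \tag{7}$$

*In particular, $\mathbb Ef(x^r)\to\infty$ exponentially fast.*

The idea is that most partial derivatives of $f$ are negative, so the selected coordinates move up. Because the rule has few likely sets, $f$ can contain a piece for every short sequence of them. The piece matching the recent selections counts these moves positively, which makes the gradient larger still.

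**Proof.**

*Step 1: the function.* Set

$$\epsilon=2^{-16},\qquad w=\lfloor\epsilon m/2\rfloor,\qquad c=\frac{64}{sqw}.$$

For large $C$ we have $w\ge\epsilon m/4$.

Call a set $S$ *listed* if $\nu(S)\ge2^{-H/\epsilon}$. There are at most $2^{H/\epsilon}$ listed sets. By (2) and Markov's inequality, $S^t$ is unlisted with conditional probability at most $\epsilon$. In particular, we may assume that some set is listed.

Let $\mathcal W$ consist of all unions of at most $2w$ listed sets, including the empty union. Then $\log_2|\mathcal W|\le2w(H/\epsilon+1)$. Apply Lemma 2 to the vectors $u_W=2\cdot\mathbf 1_W-\mathbf 1$ for $W\in\mathcal W$, and put

$$f(x)=\psi(x)+\frac1{2m}\|x\|^2.$$

The coordinate curvature and the overall curvature of $f$ are at most

$$\frac{512(H/\epsilon+1)}{sq}+\frac1m\qquad\text{and}\qquad\frac{1024}{\epsilon s}+\frac1m,$$

respectively. Hence $f\in\mathcal F(L)$ when $C$ is large.

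*Step 2: one iteration.* By (6),

$$\partial_if(x^t)=A_t(2\pi_i^t-1)+x_i^t/m,\qquad0\le\pi_i^t\le1,\qquad\sum_i\pi_i^t\le2wq,$$

where $A_t$ and $\pi^t$ are determined by $x^t$. The curvature of each surrogate lies between $\tau$ and $2\tau$. So for $i\in S^t$ there is $\zeta_i\in[\frac12,1]$ with

$$x_i^{t+1}-x_i^t=s\zeta_iA_t-s\zeta_i\big(2A_t\pi_i^t+x_i^t/m\big). \tag{8}$$

Define

$$V_t=sA_t\sum_{i\in S^t}\zeta_i,\qquad
\xi_t=\frac12\Big(\frac1q\sum_{i\in S^t}\pi_i^t+\mathbb 1\{S^t\text{ unlisted}\}\Big),\qquad
\ell_t=\Big(\frac{1024\,\xi_t}w+\frac1m\Big)\|x^t\|_1.$$

Here $V_t$ is the total upward push, and $\ell_t$ will bound the errors. From (6) and the selection probabilities,

$$V_t\ge\frac{16}w\sigma(x^t),\qquad0\le\xi_t\le1,\qquad\mathbb E[\xi_t\mid\text{past}]\le\frac12\Big(\frac{2w}m+\epsilon\Big)\le\epsilon. \tag{9}$$

Add up the absolute values of the second terms in (8), and add $2V_t$ if $S^t$ is unlisted. The total is at most $4sqA_t\xi_t+\|x^t\|_1/m$. This is at most $\ell_t$, because $A_t\le4c\|x^t\|_1$. Consequently

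$$\|x^{t+1}-x^t\|_1\le V_t+\ell_t, \tag{10}$$

and

$$\langle u_W,x^{t+1}-x^t\rangle\ge V_t-\ell_t\qquad\text{if $S^t\subseteq W$ or $S^t$ is unlisted}. \tag{11}$$

*Step 3: one stage.* Call $x\ne0$ *aligned* if $\langle u_{W_0},x\rangle\ge\frac12\|x\|_1$ for some union $W_0$ of at most $w$ listed sets. The point $x^0$ is aligned, with $W_0=\emptyset$.

Start a stage at a stopping time $r_0$ at which the iterate is aligned, and put $X=\|x^{r_0}\|_1$. End the stage at the first $r_1$ for which one of the following holds:

- *failure:* $\sum_{r_0\le t<r_1}\xi_t>2\epsilon w$;
- *success:* there is no failure, and $\sum_{r_0\le t<r_1}V_t\ge4X$.

Consider times $r$ with $r_0\le r\le\min\{r_1,r_0+w\}$, excluding $r_1$ if it is a failure. We claim that

$$\sum_{r_0\le t<r}\ell_t\le X/4. \tag{12}$$

Suppose this holds at all earlier times in the stage. Then (10) gives $\|x^t\|_1\le X+4X+X/4\le6X$ for $r_0\le t<r$. The left side of (12) is therefore at most

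$$6X(2048\epsilon+w/m)\le6\cdot2049\,\epsilon X<X/4,$$

which proves the claim by induction.

At such a time $r$, let $W$ be the union of $W_0$ and the listed sets selected so far in the stage. Then $W\in\mathcal W$, and (11) and (12) give

$$\|x^r\|_1\ge\sigma(x^r)\ge\langle u_W,x^r\rangle\ge X/2-X/4=X/4. \tag{13}$$

By (9), $V_r\ge4X/w$. The stage therefore ends within $w$ iterations.

Suppose it succeeds. Let $V=\sum_{r_0\le t<r_1}V_t\ge4X$, and let $W'$ be the union of the listed sets selected during this stage alone. From (10)–(12),

$$\langle u_{W'},x^{r_1}\rangle\ge V-\tfrac54X,\qquad\|x^{r_1}\|_1\le V+\tfrac54X.$$

The ratio of these bounds is at least $11/21>1/2$. Thus $x^{r_1}$ is aligned and $\|x^{r_1}\|_1\ge2X$. We start the next stage there.

*Step 4: probability.* By (9), $\mathbb E[2^{\xi_t}\mid\text{past}]\le1+\epsilon\le e^\epsilon$. Apply Markov's inequality to the product of $2^{\xi_t}$ over $w$ iterations. Given the past at its start, a stage fails with probability at most

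$$(e/4)^{\epsilon w}\le e^{-c_0m},\qquad c_0=\epsilon^2/12.$$

The first $r+1$ stages therefore succeed with probability at least $(1-e^{-c_0m})^{r+1}$. On this event, each time $t\le r$ lies in a successful stage preceded by at least $\lfloor t/w\rfloor$ doublings. Now (13) and $w\le m$ give (7).

For large $C$ we have $2^{1/m}(1-e^{-c_0m})>1$, so $\mathbb E\|x^r\|_1$ grows exponentially. Since $f(x)\ge\|x\|_1^2/(2mn)$, so does $\mathbb Ef(x^r)$. ∎

Call an i.i.d. randomized rule *safe* at step $s$ if $\mathbb Eh(x^r)\to h^*$ on every problem (1) with strongly convex $f\in\mathcal F(L)$, for all starting points and surrogates. Let $H^*$ be the infimum of the entropies of safe rules.

**Corollary 1.** *Let $q$ and $m$ be powers of two, and suppose $C/L\le s\le\frac12\min\{1,m/L\}$. Then*

$$\max\Big\{\log_2m,\ \frac{sq}C\Big\}\le H^*\le\log_2m+4sq\log_2(4sL).$$

**Proof.** The hypotheses imply $m\ge2C$. The lower bound follows from Theorem 2 and $H\ge\log_2m$.

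For the upper bound, let $k$ and $d$ be the least elements of $\{1,2,4,\dots\}$ with $k\ge2sq$ and $d\ge2sL$. They divide $q$ and $m$, respectively, and satisfy $k-1\le4sq$ and $d\le4sL$. Theorem 1 gives $s\beta\le1$, so Lemma 1 applies. ∎

**Remark 1.** Take $2C\le L\le m$ and $s=\frac12$. A speed-up of order $q$ then costs $O(\log n)$ bits per iteration for Lasso, but $\Omega(q)$ bits for general convex problems. Even the $t$-wise independent rule of Section 3.1 diverges when $t\le q/(2C\log_2n)$.

**Remark 2.** With vector blocks, one function works for every $\nu$. Take the direct sum of the functions above over the finitely many possible lists, and let block $i$ contain coordinate $i$ of each copy. The sum is in $\mathcal F(L)$, and the copies evolve separately under the quadratic surrogate. Tuning $\nu$ to the problem then does not help.

**Remark 3.** Theorem 2 gives divergence in expectation, and growth with high probability for $e^{\Omega(m)}$ iterations. It does not assert almost sure divergence, and its constants are very large. We also do not know whether the factor $\log(sL)$ in Corollary 1 is needed.

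### 4.2 Cyclic Rule

We now need a smooth maximum that is exact away from ties. It comes from the regularized entropy of [15].

**Lemma 3.** *For $\theta>0$ there is a convex differentiable $\Phi_\theta:\mathbb R^M\to\mathbb R$, with gradient in the probability simplex, such that*

$$\Phi_\theta(z+v)\le\Phi_\theta(z)+\langle\nabla\Phi_\theta(z),v\rangle+\|v\|_\infty^2/\theta.$$

*If $z_a$ exceeds every other entry by at least $\theta\ln(M+1)$, then $\Phi_\theta(z)=z_a$ and $\nabla\Phi_\theta(z)=e_a$.*

**Proof.** On the simplex, let $\Omega(\pi)=\sum_a(\pi_a+\frac1M)\ln(\pi_a+\frac1M)$, shifted by a constant so that it vanishes at the vertices. Put

$$\Phi_\theta(z)=\max_\pi\{\langle\pi,z\rangle-\theta\Omega(\pi)\}.$$

By Cauchy–Schwarz, $\sum_av_a^2/(\pi_a+\frac1M)\ge\frac12\|v\|_1^2$. So $\theta\Omega$ is $\frac\theta2$-strongly convex in $\ell_1$, and its conjugate satisfies the stated bound. The margin $\theta\ln(M+1)$ is exactly the first-order condition for $e_a$ to be the maximizer. ∎

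**Theorem 3.** *For integers $8\le b\le n$, there is a $\frac14$-strongly convex $f\in\mathcal F(b)$ on $\mathbb R^n$ with the following property. For every partition having a group of at least $b$ blocks, and every $s\in[8/b,1]$, cyclic PSCA with the quadratic surrogate has an attracting periodic orbit of non-optimal points.*

**Proof.** We build a trap for each $b$-subset and place the traps at different scales.

*One trap.* Let $\chi$ be the even convex function with $\chi(0)=0$ and $\chi'(t)=\min\{1,(t-1)_+/2\}$ for $t\ge0$. Put $G=2\sqrt b$, and let $\omega$ be the Moreau envelope of $G\|x\|$ with $\Lambda=\frac18$. Thus $\omega(x)=G\|x\|-4G^2$ for $\|x\|\ge8G$.

For a $b$-subset $K$, define

$$F_K(x)=\Phi_{16G^2}\Big(\chi\big(\langle\mathbf 1_K,x\rangle\big),\ \omega(x)-R\Big).$$

Both arguments are convex and $G$-Lipschitz. By Lemma 3, $F_K$ is convex, with coordinate curvature at most $\frac12+\frac18$ and curvature at most $\frac b2+\frac18$.

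Choose $R$ so large that $F_K(x)=\chi(\langle\mathbf 1_K,x\rangle)$ for $\|x\|\le2\sqrt b$. In particular, $F_K=0$ for $\|x\|\le\rho_0\triangleq1/\sqrt b$. The first argument is at most $\sqrt b\|x\|$, so the second dominates far from the origin. Hence there is $\rho_1\ge16G$ such that $F_K(x)=G\|x\|-\text{const}$ for $\|x\|\ge\rho_1$.

*All traps.* List the $b$-subsets as $K_1,\dots,K_J$, choose $\lambda>\rho_1/\rho_0$, and set

$$f(x)=\tfrac18\|x\|^2+\sum_{j=1}^J\lambda^{2j}F_{K_j}(x/\lambda^j).$$

The closed annuli $\lambda^j\rho_0\le\|x\|\le\lambda^j\rho_1$ are disjoint. Near any point, all but at most one term of the sum is therefore zero or of the form $G\lambda^j\|x\|-\text{const}$. The Hessians of these radial terms have total norm at most

$$\sum_{j:\ \lambda^j\rho_1<\|x\|}\frac{G\lambda^j}{\|x\|}\le\frac{2G}{\rho_1}\le\frac18.$$

So, locally and hence globally, $f$ has coordinate curvature at most $\frac58+\frac18+\frac14=1$ and curvature at most $\frac{b+1}2$. It is $\frac14$-strongly convex and is minimized at $0$.

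*The orbit.* Given the partition, choose $K_j$ inside one group $T$. Put

$$\delta=2\sum_{l<j}\lambda^{l-j}\le\frac12,\qquad\rho=\frac{s(1+\delta)}{2-s/4}\in\Big[\frac4b,1\Big],\qquad z=\lambda^j\rho\,\mathbf 1_{K_j}.$$

Near $\pm z$, the terms with $l>j$ vanish and those with $l<j$ are radial. The $j$-th term is affine there, since $b\rho>3$ and $\rho\sqrt b<2\sqrt b$. Hence

$$\nabla f(\pm z)=\pm\lambda^j(1+\delta+\rho/4)\mathbf 1_{K_j}=\pm\frac2sz.$$

Updating $T$ exchanges $z$ and $-z$, and updating any other group leaves them fixed.

Finally, $f$ is twice continuously differentiable near $\pm z$. It has the same Hessian $Q$ at both points, with $\frac14I\preceq Q\preceq\frac38I$. The Jacobian of a sweep is therefore one sweep of block gradient descent on $\frac12v^TQv$ with step $s\le1$. Such a sweep strictly decreases the $Q$-norm of every nonzero $v$, so the orbit is attracting. ∎

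**Remark 4.** By (4), cyclic PSCA with groups of size $q$ is a descent method whenever $s<2/\min\{L,q\}$. Every partition into $m$ groups has a group of at least $q$ blocks. Taking $b=\lfloor\min\{L,q\}\rfloor\ge8$ shows that this step bound is optimal up to a constant, even when the partition is chosen with full knowledge of $f$. The open set of bad starting points depends on the partition and on $s$.

## 5 An Explicit Example

In this section we show that the effect occurs at moderate size and with probability one. Take

$$n=2^{14}=16{,}384,\qquad q=2048,\qquad m=8,\qquad L=4,\qquad s=1,$$

with the quadratic surrogate. Identify the coordinates with $\mathbb F_2^{14}$, and let the $S^r$ be independent, uniformly random affine subspaces of codimension three.

The affine group is transitive on ordered triples of distinct points. Every single coordinate, pair and triple is therefore selected with the same probability as under a uniformly random $q$-subset. For the functions of Section 3.1, inequality (3) holds with

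$$\beta=1+\frac{(q-1)(L-1)}{n-1}<\frac{11}8.$$

By Lemma 1, this rule converges linearly on every strongly convex quadratic in $\mathcal F(4)$. By Theorem 1, the rule $\mathcal R(q,8)$ has $\beta=\frac32<2$ on all of $\mathcal F(4)$.

**Proposition 1.** *There is an $f\in\mathcal F(4)$, minimized at $0$, on which the affine-subspace rule started at $x^0=\mathbf 1$ satisfies $\|\nabla f(x^r)\|=2\sqrt n$ for every $r$ and every realization.*

**Proof.** The indicator of each possible $S^r$ is a polynomial of degree three over $\mathbb F_2$. It lies in the Reed–Muller code $\mathrm{RM}(3,14)$, which has dimension $1+14+91+364=470$ and minimum distance $2048$ [16].

Let $\mathcal C\subset\{\pm1\}^n$ be this code written with signs. It contains $\mathbf 1$, and it is closed under negation and under flipping the signs on any possible $S^r$. Define

$$\varphi(y)=\Phi_8\big((2\langle u,y\rangle)_{u\in\mathcal C}\big),\qquad f=\varphi_4.$$

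Lemma 3 bounds the coordinate curvature by $1$, so $f\in\mathcal F(4)$. The function is even and convex, hence minimized at $0$.

At $y=u/2$ with $u\in\mathcal C$, the entry indexed by $u$ exceeds all others by at least

$$2\cdot2048>8\ln(2^{470}+1).$$

Thus $\nabla\varphi(u/2)=2u$, and (5) gives $\nabla f(u)=2u$. An iteration at $u$ simply flips the signs on $S^r$, so the iterates stay in $\mathcal C$ forever. ∎
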